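# Largest (j, k, l)-Sparse Subgraphs and the NP-Completeness of Maxwell's Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix integers $j\ge2$, $k\ge1$ and $l\ge0$. In a $(j,k,l)$-sparse graph, no set of $t\ge j$ vertices spans more than $\max\{0,kt-l\}$ edges. For every such triple, on simple graphs and on loopless multigraphs, we classify two problems. Finding a largest sparse subgraph is polynomial or APX-hard. Deciding whether there is a spanning tight subgraph is polynomial or NP-complete. Explicit inequalities tell which case occurs.

Both problems are hard for $(3,k,2k)$ with $k\ge2$, which answers a question of Matúz. The classification also shows that Maxwell's necessary condition for rigidity is NP-complete in every fixed dimension $d\ge3$, even on graphs of bounded degree and large girth. In these dimensions, computing the smallest size of a maximal subgraph obeying Maxwell's count is NP-hard too, which answers a question of Jackson.

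Finally, on simple graphs and for $k\ge2$, the best polynomial-time approximation ratio for the maximum weight $(3,k,2k)$-sparse subgraph is $1-\Theta(1/k^2)$, unless P = NP. For $k=3$, our algorithm has ratio $9/10$.

## 1 Introduction

A generically rigid framework on $n\ge3$ joints in space contains $3n-6$ bars of which at most $3t-6$ lie on any $t\ge3$ joints. The existence of such a set of bars is *Maxwell's condition*. Its planar analogue is decided by the Pebble Game. In space, the count has to ignore sets of two vertices, since otherwise a single bar would violate it. We determine the algorithmic effect of ignoring small sets, for this count and for every other count $kt-l$ with integers $k\ge1$ and $l\ge0$.

#### Historical overview

Counting conditions for rigidity go back to Maxwell [1], and they are sufficient in the plane [2]. For $0\le l<2k$, the $(k,l)$-sparse edge sets form a matroid [3], in which the Pebble Game finds a maximum weight base [4]. The three-dimensional count is not sufficient for rigidity and does not define a matroid. Both failures appear when two copies of $K_5$ are glued along an edge, whose deletion leaves the well-known *double banana*.

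Nevertheless, Cheng and Sitharam [5] proved that the size of any maximal subgraph obeying the count is an upper bound on the three-dimensional rigidity rank. Jackson [6] extended this to dimension at most five. He asked whether the smallest such size can be computed in polynomial time.

#### Previous work

Matúz [7] introduced $(j,k,l)$-sparsity. He gave an $O(nm)$-time Pebble Game that extracts an inclusion-wise maximal $(3,k,2k)$-sparse subgraph from a graph with $n$ vertices and $m$ edges; see also Madarasi [8]. He left the maximum-size problem open. Deák and Madarasi [9] have since shown that $(3,3,6)$-sparse graphs can be recognized in almost linear time. Very recently, van Dobben de Bruyn and Tyomkyn [10], using a theorem of Jackson and Tanigawa [11], gave a deterministic polynomial algorithm for generic rigidity in space.

The closest classification we know is due to Bentert, Breitkopf, Froese, Herrmann and Nichterlein [12]. It concerns the count $kt$ with rational $k$, imposed on all sets, and every integer $k$ is tractable there. For the single triple $(3,2,4)$, NP-hardness of the maximum-size problem can be deduced from the hardness of triangle deletion in planar graphs [13], because triangle-free planar graphs are $(3,2,4)$-sparse. Reducing vertex cover to an edge deletion problem, as we do, is a standard approach [14, 15].

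#### Our results

Theorem 1.3 classifies all triples. Up to guessing a bounded part of the solution, a largest sparse subgraph is found either by the Pebble Game or by a maximum matching algorithm, and otherwise the problem is APX-hard. In particular, Maxwell's condition in space is NP-complete, although rigidity itself is polynomial by [10]. The main tool is a gadget of large girth, the *clamp*, which acts as a single hyperedge of any prescribed weight.

Section 2 treats the polynomial cases and Section 3 the hard ones. Section 4 answers Jackson's question. Section 5 determines the order of the approximation threshold in the weighted case $l=2k$.

### 1.1 Definitions

The integers $j\ge2$, $k\ge1$ and $l\ge0$ are fixed. In Sections 1–3, "graph" may be read throughout as "simple graph" or throughout as "loopless multigraph". Two parallel edges form a cycle. For a graph $Y$, let
$$p(Y)=k|V(Y)|-|E(Y)|.$$
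This is the number of pebbles left if every vertex supplies $k$ and every edge uses one. For $X\subseteq V(H)$, we write $p_H(X)=p(H[X])$.

**Definition 1.1.** A **violator** is a graph $Y$ with at least one edge and $p(Y)<l$. A graph $H$ is **$(j,k,l)$-sparse** if every violator contained in it has fewer than $j$ vertices. It is **tight** if also $p(H)=l$. A graph is **spanning** if it has a tight subgraph on its whole vertex set.

This is equivalent to the definition in [7]. A graph containing no violator at all is $(k,l)$-sparse in the usual sense. The word "sparse" alone always means $(j,k,l)$-sparse.

**Definition 1.2.** The triple $(j,k,l)$ is **classical** if no violator has fewer than $j$ vertices.

For multigraphs, this means $j=2$. For simple graphs, it means that $\binom t2\le kt-l$ whenever $2\le t<j$.

### 1.2 Problem statement

We study the following problems for an input graph $G=(V,E)$.

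1. **Decision:** Is $G$ spanning?
2. **Extraction:** Find a sparse subgraph with as many edges as possible.
3. **Optimization:** Given non-negative edge weights, find a heaviest sparse subgraph.

We call a maximization problem *APX-hard* if approximating it within $1-\varepsilon$ is NP-hard for some $\varepsilon>0$.

**Theorem 1.3 (Classification).** *Fix integers $j\ge2$, $k\ge1$ and $l\ge0$.*

1. *If the triple is classical, or $l\le1$, or $kj-l<\lfloor2j/3\rfloor$, then Extraction and Decision are solvable in polynomial time.*
2. *If $\lfloor2j/3\rfloor\le kj-l<j-1$, then Extraction is APX-hard and Decision is solvable in polynomial time.*
3. *In all other cases, Extraction is APX-hard and Decision is NP-complete, even on graphs of bounded degree. If $l\ge2k$, these graphs may also be required to be simple and of girth at least any fixed $g$.*

A simple graph is called *$d$-sparse* if it is $(d,d,\binom{d+1}2)$-sparse. Maxwell's condition in dimension $d$ says that the graph is spanning for this triple.

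**Corollary 1.4.** *On simple graphs, Extraction is APX-hard and Decision is NP-complete for $(3,k,2k)$ with $k\ge2$, and for $(d,d,\binom{d+1}2)$ with $d\ge3$.*

**Proof.** These triples have $j\ge3$ and $l\ge2k$, so a single edge is a violator on fewer than $j$ vertices. They also satisfy $kj-l\ge j-1$, so part 3 applies. $\square$

Hardness is not confined to $l\ge2k$. For example, Laman's count on simple graphs is classical for $j\le4$ and hard for every $j\ge5$.

### 1.3 Properties of sparse graphs

We use the following elementary facts without further reference.

- For subgraphs $Y,Y'$ of a graph, $p(Y\cup Y')+p(Y\cap Y')=p(Y)+p(Y')$. The set function $p_H$ is submodular.
- Deleting a vertex of degree $\delta$ lowers $p$ by $k-\delta$.
- A forest on $t\ge1$ vertices has $p\ge(k-1)t+1$.

Sparsity can be tested in polynomial time: for each set of $j$ vertices inducing an edge, minimize $p_H$ over its supersets [16]. Hence Decision is in NP.

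The case $|V|<j$ is trivial, so we assume $|V|\ge j$. Then an algorithm for Extraction also solves Decision. Moreover, edge multiplicities in a sparse subgraph are at most $kj$, so all possibilities on a bounded vertex set can be enumerated.

Let $\tau(\Gamma)$ denote the vertex cover number of $\Gamma$. The hardness proofs use four published results.

**Theorem 1.5.**

- (a) [17] *For all $r,g\ge3$, there is an $r$-regular simple graph of girth at least $g$.*
- (b) [18] *For some $\varepsilon>0$, it is NP-hard to approximate $\tau$ on $n$-vertex cubic graphs within an additive error of $\varepsilon n$.*
- (c) [19] *There is an $\eta>0$ such that, for every sufficiently large even $N$, one can construct in polynomial time a cubic graph on $N$ vertices in which at least $\eta|A|$ edges leave every vertex set $A$ with $|A|\le N/2$.*
- (d) [20] *For some $\varepsilon>0$, in three-dimensional matching with a bounded number of triples per element, it is NP-hard to distinguish instances with a perfect matching from those in which every matching misses an $\varepsilon$ fraction of the elements.*

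## 2 The polynomial cases

This section proves part 1 of Theorem 1.3. A classical triple with $l<2k$ is handled by the Pebble Game [4]. A classical triple with $l\ge2k$ has $j=2$ and allows no edges. Two ranges remain.

### 2.1 The matching range

Assume $kj-l<\lfloor2j/3\rfloor$, and let $H$ be a sparse graph on $V$. No set of at most $j$ vertices induces $\lfloor2j/3\rfloor$ or more edges. Since $\lfloor2j/3\rfloor\le j-1$, every connected component has fewer than $j$ vertices.

Furthermore, fewer than $j$ components have two or more edges. Otherwise, take two adjacent edges from each of $\lfloor j/3\rfloor$ components, and one edge from a further component if $j\equiv2\pmod3$. This gives $\lfloor2j/3\rfloor$ edges on at most $j$ vertices.

Thus $H$ consists of a graph on a set $Z$ with $|Z|<j^2$ and a matching of $G-Z$. Its sparsity depends on the matching only through the size of the matching. We try every $Z$ and every subgraph on $Z$, compute a maximum matching of $G-Z$, and test one submatching of each size. The largest sparse candidate is optimal.

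### 2.2 The range $l\le1$

For $Z\subseteq V$, let $G_Z$ be obtained from $G-Z$ by adding a loop at $v$ for each edge between $v$ and $Z$. The Pebble Game also applies to such graphs with loops [4].

**Algorithm 1: Extraction for $l\le1$**

**Input:** A graph $G=(V,E)$.

**Output:** A largest sparse subgraph of $G$.

**Method:** For every $Z\subseteq V$ with $|Z|<j$ and every subgraph $H_Z$ on $Z$, form two candidates:

- $H_Z$ together with all edges not induced by $Z$;
- $H_Z$ together with the edges of a largest $(k,l)$-sparse subgraph of $G_Z$.

Return the largest candidate that is sparse.

**Complexity:** There are $O(|V|^{j-1})$ candidates, each taking polynomial time.

**Lemma 2.1.** *Algorithm 1 is correct.*

**Proof.** Among the optimal solutions, choose $H$ so that $\mu=\min_{X\subseteq V}p_H(X)\le0$ is as large as possible. By submodularity, $p_H$ has a smallest minimizer $Z_0$ and a largest minimizer $Z$.

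First let $\mu<0$. Then $H[Z]$ is a violator, so $|Z|<j$. We claim that $H$ contains every edge not induced by $Z$, so that it is a candidate of the first kind.

Suppose that such an edge $e$ is missing. Take an edge $e'$ of $H[Z_0]$ and put $H'=H+e-e'$. For every $X\subseteq V$,
$$p_{H'}(X)\ge p_H(X\cup Z_0)+1-[\,X\cup Z_0\text{ induces }e\,],$$
where the bracket is 1 if its condition holds and 0 otherwise. Indeed, if $Z_0\subseteq X$, then $X$ loses the edge $e'$. If not, then
$$p_H(X)\ge p_H(X\cup Z_0)+p_H(X\cap Z_0)-\mu\ge p_H(X\cup Z_0)+1.$$
The lower bound on $p_{H'}(X)$ is at least $l$ when $|X|\ge j$. It always exceeds $\mu$, because no minimizer induces $e$. This contradicts the choice of $H$.

Now let $\mu=0$. If $l=0$, then $H$ is $(k,0)$-sparse, so the second candidate for the empty set is optimal.

If $l=1$, then $|Z|<j$, and $p_H(X)\ge1$ for all $X\supsetneq Z$. This says that the edges of $H$ outside $H[Z]$ are $(k,1)$-sparse in $G_Z$. Hence the second candidate $H'$ for $H_Z=H[Z]$ is at least as large as $H$. It is sparse, since every $X\not\subseteq Z$ satisfies
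$$p_{H'}(X)\ge p_{H'}(X\cup Z)+p_{H'}(X\cap Z)-p_{H'}(Z)\ge1.\qquad\square$$

## 3 The hard cases

Sections 3.1–3.3 prove part 3 of Theorem 1.3. In these sections the triple is not classical, $l\ge2$, and $(k-1)j+1\ge l$. It follows that $k\ge2$ and that every forest is sparse. Fix an integer $g\ge\max\{j,3\}$.

### 3.1 Clamps

We start with a graph in which no part containing a cycle has fewer pebbles than the whole.

**Lemma 3.1.** *For all integers $B\ge0$ and $g'\ge3$, there is a simple graph $R$ of girth at least $g'$ that contains a cycle and has $p(R)=B$, such that $p(Y)\ge B$ for every subgraph $Y$ containing a cycle.*

**Proof.** We may assume $(k-1)g'\ge B$. A $2k$-regular graph of girth at least $g'$ has $p=0$. Choose a minimal subgraph $R$ of it that contains a cycle and has $p(R)\le B$. Every proper subgraph containing a cycle then has $p>B$.

Let $e$ be an edge of $R$. If $R-e$ is a forest, it has $p>B$ as well, because it has at least $g'$ vertices. So $p(R)+1>B$ in either case, and $p(R)=B$. $\square$

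Given a non-empty set $U$ of *terminals* and an integer $w$, we build a **clamp of strength $w$ on $U$** as follows.

1. Put $a=l+|w|$ and $\sigma=a|U|$. Choose $D\ge g$ with $(k-1)D\ge\sigma+l$.
2. Take $R$ from Lemma 3.1, on new vertices, with $B=\sigma-w$ and girth at least $\sigma D$.
3. On a shortest cycle of $R$, select $\sigma$ vertices at pairwise distance at least $D$. Distances along a shortest cycle equal distances in $R$.
4. Join each terminal to $a$ selected vertices, using each selected vertex once. These edges are the *spokes*.

The vertices of $R$ are the *inner* vertices of the clamp $Q$, and they never receive further edges. Every cycle of $Q$, and every path of $Q$ between two terminals, has length at least $g$.

If $Y$ is a subgraph of a graph containing $Q$, let
$$q_Q(Y)=k|V(Y)\cap V(R)|-|E(Y)\cap E(Q)|$$
be the contribution of the clamp to $p(Y)$. The whole clamp contributes $B-\sigma=-w$. Call a graph **leafless** if it is non-empty and all its degrees are at least two.

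**Lemma 3.2 (Clamp lemma).** *Let $Y$ be leafless and contain an inner vertex of $Q$. If $q_Q(Y)<l$, then $Y$ contains all terminals and $q_Q(Y)\ge-w$.*

**Proof.** Suppose that $Y\cap R$ is a forest. An inner vertex has at most one spoke, so this forest has no isolated vertex, and all its leaves are selected vertices. It therefore contains a path with at least $D$ edges. Then $q_Q(Y)\ge(k-1)D-\sigma\ge l$, a contradiction.

Hence $Y\cap R$ contains a cycle, and $q_Q(Y)\ge B-\sigma=-w$. If a terminal were missing, its $a$ spokes would be missing too, giving $q_Q(Y)\ge a-w\ge l$. $\square$

In the situation of the lemma, we say that $Y$ **loads** $Q$. An unloaded clamp contributes at least $l$ if $Y$ contains one of its inner vertices, and 0 otherwise.

### 3.2 The extraction problem

Let $T$ be a violator on fewer than $j$ vertices that is minimal under taking subgraphs. Put $b=p(T)$.

- If $l\ge2k$, then $T$ is a single edge and $b=2k-1$.
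- If $l<2k$, then $T$ has at least two edges, and minimality gives $b=l-1$.

In both cases $1\le b\le l-1$. Every proper subgraph of $T$ with an edge has $p\ge l$, and all subgraphs of $T$ have $p\ge0$. We shall certify sparsity by the following property.

$(*)$ *Every leafless subgraph has $p\ge l$ or is isomorphic to $T$.*

**Lemma 3.3.** *A graph with property $(*)$ is sparse, and all its subgraphs have $p\ge0$.*

**Proof.** Let $Y$ be a subgraph. We show that $p(Y)\ge0$, and that $p(Y)\ge l$ if $Y$ has at least $j$ vertices. Both claims hold for forests.

Otherwise, repeatedly delete vertices of degree at most one until a leafless graph $Y'$ remains. Each deletion lowers $p$ by at least one. We are done if $p(Y')\ge l$. If not, then $Y'\cong T$, so $T$ is not a single edge and $p(Y')=l-1\ge0$. If $Y$ has at least $j$ vertices, at least one vertex was deleted, so $p(Y)\ge l$. $\square$

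Let $\Gamma_0$ be a cubic graph. Replace each edge by a *wire*, that is, a path with $2l$ internal vertices, and call the result $\Gamma$. Subdividing an edge twice raises $\tau$ by one [21], so
$$\tau(\Gamma)=\tau(\Gamma_0)+l|E(\Gamma_0)|.$$
Every vertex cover of $\Gamma$ contains at least $l$ internal vertices of each wire.

We construct $G$ as follows. For each $v\in V(\Gamma)$, take a disjoint copy $T_v$ of $T$ and mark one of its edges $e_v$. For each $uv\in E(\Gamma)$, add a clamp $Q_{uv}$ on $V(T_u)\cup V(T_v)$ of strength
$$w=2b-l+1\le b.$$
All these clamps are copies of one fixed graph. Thus $G$ has bounded degree and size $O(|V(\Gamma_0)|)$. If $l\ge2k$, it is simple and has girth at least $g$.

**Lemma 3.4.**

- (a) *Every sparse subgraph of $G$ misses at least $\tau(\Gamma)$ edges.*
- (b) *If $W$ is a vertex cover of $\Gamma$, then $H_W=G-\{e_v:v\in W\}$ has property $(*)$.*

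**Proof.** (a) The graph $T_u\cup T_v\cup Q_{uv}$ has $p=2b-w=l-1$ and at least $j$ vertices, so one of its edges is missing. Assign each missing edge of $T_v$ to $v$, and each missing edge of $Q_{uv}$ to one end of $uv$. The assigned vertices cover $\Gamma$.

(b) Let $Y\subseteq H_W$ be leafless. Then
$$p(Y)=\sum_{v\in V(\Gamma)}p(Y\cap T_v)+\sum_{uv\in E(\Gamma)}q_{Q_{uv}}(Y),\tag{1}$$
and only loaded clamps can give negative terms.

Suppose first that $Y$ contains no inner vertex. Then $T$ is not a single edge. Each non-empty $Y\cap T_v$ has $p\ge l-1$, with equality only if it is all of $T_v$. Since $2(l-1)\ge l$, either $p(Y)\ge l$ or $Y\cong T$.

If $Y$ contains an inner vertex but loads no clamp, then (1) gives $p(Y)\ge l$.

It remains to consider the case when some clamp is loaded. Let $A$ be a connected component of the graph formed by the edges of $\Gamma$ with loaded clamps. Suppose that $A$ has $n_A$ vertices, $m_A\ge1$ edges, and $x$ vertices in $W$. Put $c=m_A-n_A+1\ge0$.

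For $v\in V(A)$, the graph $Y$ contains all vertices of $T_v$. Hence $p(Y\cap T_v)\ge b$, and $p(Y\cap T_v)\ge b+1$ if $v\in W$. The vertices and edges of $A$ therefore contribute to (1) at least
$$n_Ab+x-m_Aw\ \ge\ n_Ab+x-(m_A-1)b-w\ =\ l-1+x-cb.$$

If $c=0$, this is at least $l$, because $x\ge1$. If $c\ge1$, then $A$ contains at least $c$ complete wires, since deleting one edge from each complete wire destroys all its cycles. Hence $x\ge cl\ge cb+1$, and the contribution is again at least $l$.

This holds for every component $A$, so $p(Y)\ge l$. $\square$

By Lemmas 3.3 and 3.4, a largest sparse subgraph has exactly $|E(G)|-\tau(\Gamma)$ edges. Since $|E(G)|=O(|V(\Gamma_0)|)$, Theorem 1.5(b) shows that Extraction is APX-hard.

### 3.3 The decision problem

The graph $H_W$ need not be tight. We must use up its spare pebbles without knowing $W$, and we do this by spreading clamps along an expander.

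Consider the NP-hard question whether $\tau(\Gamma)\le\tau_0$, where $0\le\tau_0\le|V(\Gamma)|$. Add a bounded number of isolated vertices to $G$ so that Theorem 1.5(c) gives a cubic graph $F$ on $V(G)$. Put $N=|V(G)|$.

Let $z$ be a large constant, chosen below. For each $v\in V(G)$, let $U_v$ consist of $v$ and $z$ new vertices. For each $uv\in E(F)$, add a clamp on $U_u\cup U_v$. Choose the strengths of these new clamps so that they differ by at most one and their sum is
$$k(z+1)N-|E(G)|+\tau_0-l.$$
Call the resulting graph $G'$. By construction, $p(G')=l-\tau_0$.

Each new strength is $2kz/3+O(1)$. Here and below, $O(1)$ is independent of $z$ and of the instance. Thus the strengths are positive for large $z$, and for fixed $z$ only finitely many types of clamp occur. So $G'$ has bounded degree and is built in polynomial time. If $l\ge2k$, it is still simple and of girth at least $g$.

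**Lemma 3.5.** *If $z$ is a sufficiently large constant, then $G'$ is spanning if and only if $\tau(\Gamma)\le\tau_0$.*

**Proof.** A tight spanning subgraph of $G'$ misses exactly $\tau_0$ edges. Its intersection with $G$ is sparse, so $\tau(\Gamma)\le\tau_0$ by Lemma 3.4(a).

Conversely, let $W$ be a vertex cover of size exactly $\tau_0$, and put $H'=G'-\{e_v:v\in W\}$. Then $p(H')=l$, so it suffices to verify $(*)$ for $H'$.

Let $Y\subseteq H'$ be leafless, and obtain $Y_0$ from $Y$ by deleting the inner vertices of the new clamps. Then $Y_0$ is a subgraph of $H_W$ together with isolated vertices, so $p(Y_0)\ge0$.

If $Y=Y_0$, Lemma 3.4(b) applies. If $Y\ne Y_0$ and no new clamp is loaded, then $p(Y)\ge l$. Otherwise, let $A\ne\emptyset$ be the set of ends of the edges of $F$ with loaded clamps. By Lemma 3.2, $Y_0$ contains $U_v$ for every $v\in A$.

*Case 1: $|A|\le N/2$.* The isolated vertices give $p(Y_0)\ge kz|A|$. At most $(3-\eta)|A|/2$ edges of $F$ lie inside $A$. Hence
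$$p(Y)\ge kz|A|-\frac{(3-\eta)|A|}2\left(\frac{2kz}3+O(1)\right)=\left(\frac{\eta kz}3-O(1)\right)|A|.$$
This is at least $l$ for large $z$.

*Case 2: $|A|>N/2$.* Put $r=N-|A|$ and compare $Y$ with $H'$. Apart from inner vertices of new clamps, $Y$ misses at most $(z+1)r$ vertices, and missing edges only increase $p$.

Every new clamp contributes at least as much to $p(Y)$ as to $p(H')$. At least $(3+\eta)r/2$ edges of $F$ have an end outside $A$. Their clamps are unloaded, so each contributes at least 0 instead of minus its strength. Hence
$$p(Y)-p(H')\ge-k(z+1)r+\frac{(3+\eta)r}2\left(\frac{2kz}3-O(1)\right)=\left(\frac{\eta kz}3-O(1)\right)r.$$
This is non-negative for large $z$, so $p(Y)\ge l$. $\square$

This completes the proof of part 3 of Theorem 1.3.

### 3.4 The range of bounded components

We now prove part 2, so assume $\lfloor2j/3\rfloor\le kj-l<j-1$. Then $l\ge2$, and a tree on $j$ vertices is a violator. Every connected component of a sparse graph therefore has fewer than $j$ vertices.

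**Lemma 3.6.** *In this range, tight graphs have a bounded number of vertices. Hence Decision is solvable in polynomial time.*

**Proof.** Consider a tight graph on at least $j$ vertices. The union of its components with $p\le0$ is empty or a violator. It thus has fewer than $j$ vertices and at most $kj-l$ edges, so its value of $p$ is at least $l-kj$. Every other component has $p\ge1$, and the total is $l$. So there are at most $kj$ other components. $\square$

The following reduction is of the kind used for graph factors by Kirkpatrick and Hell [22].

**Lemma 3.7.** *In this range, Extraction is APX-hard.*

**Proof.** Let $s$ be the largest integer such that all forests whose components have at most $s$ vertices are sparse. Then $3\le s<j$, where the lower bound holds because $\lfloor2t/3\rfloor\le kt-l$ for all $t\ge j$.

Some forest with components of at most $s+1$ vertices is a violator on at least $j$ vertices. Only the sizes of its components matter for this. Consequently, a sparse graph has only $O(1)$ components with more than $s$ vertices, and deleting $O(1)$ edges removes them.

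On graphs of girth greater than $s$, Extraction thus agrees, up to an additive constant, with finding a largest subforest whose components have at most $s$ vertices. We prove a gap for the latter problem.

Take an instance from Theorem 1.5(d). Replace each element of the third class by $s-2$ copies, so that the triples become sets of size $s$. Create a vertex for each element. For each set $S$, add the following gadget.

- Take a *base path* on $s$ new vertices $c_{S,x}$, $x\in S$.
- Join each $c_{S,x}$ to $x$ by an *arm*, a path with $2s-1$ internal vertices. These are alternately *hubs* and *links*, starting and ending with a hub.
- Attach $s-2$ leaves to each hub.

The graph has girth greater than $s$, and its order $n$ is linear in the size of the instance.

An exact cover gives a partition into trees on $s$ vertices. In a chosen set, the base path is one tree, and each hub takes its leaves and its neighbour towards the element. In any other set, each hub takes its leaves and its neighbour towards the base path. This forest has $n-n/s$ edges.

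Conversely, consider a spanning forest with components of at most $s$ vertices and with $n-n/s-y$ edges. It has $n/s+y$ components, so at most $sy$ of them are *small*, meaning that they have fewer than $s$ vertices. Call $S$ *good* if neither its gadget nor its elements meet a small component. All but $O(y)$ sets are good.

In a good gadget, the component of a hub consists of the hub, its leaves and exactly one of its two neighbours on the arm. Every link must be taken by a hub. An arm has $s$ hubs and $s-1$ links, so it takes exactly one of its two ends.

If some arm takes its element, the component of its base vertex contains no hub, so it is the whole base path. Then all arms of this gadget take their elements, and we call $S$ *chosen*.

The chosen good sets are disjoint. They cover every element that lies neither in a small component nor in a set that is not good. Hence they miss only $O(y)$ elements. In the negative case of Theorem 1.5(d), this forces $y=\Omega(n)$. $\square$

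The proof of Theorem 1.3 is complete.

## 4 The best edge order

From now on, all graphs are simple. Suppose that we process the edges in some order and accept an edge whenever the accepted graph remains $d$-sparse. The possible outputs are exactly the inclusion-wise maximal $d$-sparse subgraphs.

By Corollary 1.4, finding an order with the largest output is NP-hard for $d\ge3$. For the rank bounds of [5, 6], one wants the smallest output instead. Let $s_d(G)$ be its number of edges. The construction below is modelled on an example in [6].

**Theorem 4.1.** *For every fixed $d\ge3$, computing $s_d(G)$ is NP-hard.*

**Proof.** Here $k=d$ and $l=\binom{d+1}2$. Let $G_0$ have $m$ edges. Obtain $G$ by attaching two copies of $K_{d+2}$ along each edge, each copy using $d$ new vertices. Each copy adds $h=d(d+3)/2$ edges.

We claim that $H\subseteq G$ is $d$-sparse if and only if $H\cap G_0$ is $d$-sparse and $H$ contains none of the attached cliques in full. Necessity is clear.

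For sufficiency, let $X$ be minimal subject to $|X|\ge d$ and $p_H(X)<l$. Sets of size $d$ or $d+1$ have $p_H\ge l$. So $|X|\ge d+2$, and by minimality all degrees in $H[X]$ are at least $d+1$.

Since $H\cap G_0$ is $d$-sparse, $X$ contains a new vertex. New vertices have degree $d+1$ in $G$, so $H[X]$ contains all vertices and all $h$ new edges of the corresponding clique. The old edge $uv$ of this clique is therefore missing from $H$.

Deleting the $d$ new vertices of the clique lowers $p$ by $d^2-h=l-2d$. The remaining set $X'$ has $p_H(X')<2d\le l$, so $|X'|<d$ by minimality. But $p_H(\{u,v\})=2d$, and adding the other vertices of $X'$ one at a time only increases $p_H$. This contradiction proves the claim.

In a maximal $d$-sparse subgraph $H$, an attached clique thus has $h-1$ new edges if its old edge is present, and $h$ otherwise. Hence
$$|E(H)|=2hm-|E(H\cap G_0)|.$$
Every $d$-sparse subgraph of $G_0$ extends to a maximal one of $G$. So $2hm-s_d(G)$ is the size of a largest $d$-sparse subgraph of $G_0$, and Corollary 1.4 applies. $\square$

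## 5 The weighted case of $l=2k$

**Theorem 5.1.** *There is an absolute constant $c>0$ such that the following holds for every $k\ge2$. On simple graphs, Optimization for $(3,k,2k)$ can be approximated in polynomial time within*
$$1-\frac1{(k-1)(2k-1)},$$
*and approximating it within $1-c/k^2$ is NP-hard.*

### 5.1 The algorithm

Put $M=(k-1)(2k-1)\ge3$, and let $B$ be a $(k,2k-1)$-sparse graph. A **block** is a subgraph of $B$ with at least one edge and $p=2k-1$. If two blocks share an edge, their union and intersection are blocks. An **atom** is a block that is minimal among those with at least two edges. A subgraph of $B$ is $(3,k,2k)$-sparse exactly when it contains no atom.

**Lemma 5.2.** *The edges of $B$ can be coloured with $M$ colours in polynomial time so that every atom contains all colours.*

**Proof.** An atom on $t\ge3$ vertices satisfies $kt-2k+1\le\binom t2$. This gives $t\ge2k-1$, so the atom has at least $M$ edges.

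For each pair of edges, submodular minimization finds the smallest block containing both, if there is one. The atoms are the minimal blocks found in this way.

It suffices to list the atoms so that each shares at most one edge with the union of its predecessors. They can then be coloured one at a time.

Start a phase by listing any unlisted atom, and call it $D$. While an unlisted atom $A$ shares an edge with $D$, list $A$ and replace $D$ by $D\cup A$. We maintain that $D$ is a block containing no unlisted atom.

Indeed, $A\cap D$ is a block properly contained in $A$, so it is a single edge, and $D\cup A$ is a block. Any other unlisted atom shares at most one edge with $D$ and at most one with $A$. Having at least three edges, it is not contained in $D\cup A$.

When the phase ends, no unlisted atom shares an edge with $D$. Repeating the process gives the required list. $\square$

**Algorithm 2: Weighted extraction for $l=2k$**

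**Input:** A simple graph with non-negative edge weights, and an integer $k\ge2$.

**Output:** A $(3,k,2k)$-sparse subgraph of weight at least $1-1/M$ times the optimum.

**Method:** Find a maximum weight $(k,2k-1)$-sparse subgraph $B$ by the Pebble Game. Colour it by Lemma 5.2, and delete the lightest colour class.

**Complexity:** The work is polynomial: one Pebble Game, $O(|E(B)|^2)$ submodular minimizations, and the colouring.

The output contains no atom, so it is feasible. Every $(3,k,2k)$-sparse simple graph is $(k,2k-1)$-sparse, so the weight of $B$ is at least the optimum. This proves the first half of Theorem 5.1.

### 5.2 The lower bound

The case $k=2$ follows from Corollary 1.4, so let $k\ge3$. Clamps are too large to give the right dependence on $k$, so we use a smaller gadget.

Let $k\le|U|\le6k-3$. A **tie** on $U$ is a new path on nine vertices, joined to $U$ so that each path vertex has degree $k+1$ and every vertex of $U$ receives an edge. Such a joining exists, since it has $9k-7\ge|U|$ edges, which can be distributed cyclically. A tie has $9k+1$ edges, so adding it lowers $p$ by one.

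The function $p(K_t)=kt-\binom t2$ is strictly concave in $t$ and equals $2k-1$ at $t=2$ and $t=2k-1$. Hence $K_{2k-1}$ is a violator, while all its proper subgraphs on at least three vertices have $p\ge2k$.

Given a cubic graph $\Gamma_0$ on $n$ vertices, construct $G$ as follows.

- Take a copy $R$ of $K_{2k-1}$ minus an edge. Thus $p(R)=2k$.
- For each vertex $v$, take a *book* of four copies of $K_{2k-1}$, its *pages*, which share only one edge, the *spine*, and its ends. Assign three pages to the three edges at $v$.
- For each $v$, add $2k-1$ ties on $V(R)$ together with the ends of the spine, and one tie on $V(R)$ together with the fourth page. The book and these $2k$ ties form the *gadget* of $v$.
- For each edge $uv$, add a tie on $V(R)$ together with the two pages assigned to $uv$.

Give each spine weight 3. Give one other edge in each page weight 1, and all remaining edges weight 4. The total weight is $O(k^2n)$, with an absolute implied constant.

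**Lemma 5.3.** *The minimum weight of an edge set whose deletion makes $G$ sparse is $3n+\tau(\Gamma_0)$.*

**Proof.** Consider a feasible deletion. Every page loses an edge. So either the gadget of $v$ loses only its spine, in which case we call $v$ *cheap*, or it loses weight at least 4.

Suppose that $R$ loses $\rho$ edges, and that $\nu$ edges of $\Gamma_0$ have two cheap ends and an intact tie. A book without its spine has $p=2k$, which its $2k$ ties cancel. Hence what remains of $R$, of the cheap gadgets and of these $\nu$ ties has $p=2k+\rho-\nu$. Sparsity gives $\nu\le\rho$.

Take the vertices that are not cheap, one end of each edge with a damaged tie, and one end of each of the $\nu$ edges. This is a vertex cover whose size is at most the deleted weight minus $3n$.

Conversely, let $W$ be a vertex cover. For $v\in W$, delete the four edges of weight 1 from its book. For $v\notin W$, delete the spine. This costs $3n+|W|$. We show that the remaining graph $H$ is sparse.

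Suppose not, and let $X$ be minimal subject to $|X|\ge3$ and $p_H(X)<2k$. Since $k\ge3$, we have $|X|\ge4$, so all degrees in $H[X]$ are at least $k+1$. Therefore, if $X$ meets the path of a tie, it contains the whole tie and its set $U$.

Let $X_v$ be the part of $X$ in the book of $v$, and let $S$ be the set of spine ends in $X_v$. Summing over the vertex sets $P$ of the four pages,
$$p_H(X_v)=p_H(S)+\sum_P\bigl(p_H(X\cap P)-p_H(S)\bigr).\tag{2}$$
Within a page, $p_H$ is 0 on the empty set, $k$ on a vertex, $2k-1$ or $2k$ on a pair, and at least $2k$ on larger sets. So all terms in (2) are non-negative, and $p_H(X_v)\ge p_H(X\cap P)\ge0$ for each page. Likewise $p_H(X\cap V(R))\ge0$.

If $X$ contains no tie, the degree condition shows that it has at least three vertices in $R$ or in one page. Then $p_H(X)\ge2k$, a contradiction.

Otherwise $V(R)\subseteq X$, and
$$p_H(X)=2k+\sum_vp_H(X_v)-(\text{number of ties in }X).$$
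Charge each tie in $X$ from the gadget of $v$ to $v$. Charge each edge tie in $X$ to an end of that edge in $W$. If $v$ receives a charge, then $X$ contains both ends of its spine.

- If $v\notin W$, it receives at most $2k$ charges, and (2) gives $p_H(X_v)\ge2k$.
- If $v\in W$ and $X$ contains $t$ whole pages of its book, then $v$ receives at most $2k-1+t$ charges, and (2) gives $p_H(X_v)\ge2k-1+t$.

So again $p_H(X)\ge2k$, a contradiction. $\square$

By Lemma 5.3, a $(1-c/k^2)$-approximation estimates $\tau(\Gamma_0)$ within an additive error of $O(cn)$. For a sufficiently small absolute constant $c$, this is NP-hard by Theorem 1.5(b). This completes the proof of Theorem 5.1.

## 6 Open questions

The lower bound in Theorem 5.1 uses three different weights. For unit weights we prove APX-hardness, but we do not know how the threshold depends on $k$. We also do not know whether $9/10$ is the best ratio for the weighted three-dimensional count.

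The exchange in Lemma 2.1 preserves size but not weight. The classification of Optimization for non-classical triples with $l\le1$ therefore remains open.

Finally, Jackson [6] also asked about the minimum of $s_d$ over all supergraphs of a given graph. Theorem 4.1 does not settle the complexity of that quantity.

## References

[1] J. C. Maxwell. On the calculation of the equilibrium and stiffness of frames. *Philosophical Magazine* 27, 1864.

[2] G. Laman. On graphs and rigidity of plane skeletal structures. *Journal of Engineering Mathematics* 4, 1970.

[3] M. Loréa. On matroidal families. *Discrete Mathematics* 28, 1979.

[4] A. Lee and I. Streinu. Pebble game algorithms and sparse graphs. *Discrete Mathematics* 308, 2008.

[5] J. Cheng and M. Sitharam. Maxwell-independence: a new rank estimate for 3D rigidity matroids. arXiv:1010.4052.

[6] B. Jackson. A necessary condition for generic rigidity of bar-and-joint frameworks in $d$-space. arXiv:1104.4415, version of May 2011. A later version is joint with H. Guler.

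[7] L. Matúz. *Pebble Game algorithms and their implementations*. OTDK paper, Eötvös Loránd University, 2023.

[8] P. Madarasi. Efficient algorithms and implementations for extracting maximum-size $(k,\ell)$-sparse subgraphs. arXiv:2511.16877.

[9] B. Deák and P. Madarasi. Asymptotically faster algorithms for recognizing $(k,\ell)$-sparse graphs. arXiv:2604.13025.

[10] J. van Dobben de Bruyn and M. Tyomkyn. A deterministic polynomial time algorithm for generic rigidity in 3 dimensions. arXiv:2612.38174.

[11] B. Jackson and S. Tanigawa. A proof of Graver's maximality conjecture. arXiv:2612.32313.

[12] M. Bentert, T.-L. Breitkopf, V. Froese, A. Herrmann, and A. Nichterlein. Density matters: a complexity dichotomy of deleting edges to bound subgraph density. *STACS*, 2026.

[13] D. Brügmann, C. Komusiewicz, and H. Moser. On generating triangle-free graphs. *Electronic Notes in Discrete Mathematics* 32, 2009.

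[14] M. Yannakakis. Edge-deletion problems. *SIAM Journal on Computing* 10, 1981.

[15] L. Gishboliner and E. Honest. NP-hardness of the $H$-free edge-deletion problem. arXiv:2609.09715.

[16] A. Schrijver. *Combinatorial Optimization*. Springer, 2003.

[17] P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg* 12, 1963.

[18] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science* 237, 2000.

[19] N. Alon. Explicit expanders of every degree and size. *Combinatorica* 41, 2021.

[20] E. Petrank. The hardness of approximation: gap location. *Computational Complexity* 4, 1994.

[21] S. Poljak. A note on stable sets and colorings of graphs. *Commentationes Mathematicae Universitatis Carolinae* 15, 1974.

[22] D. G. Kirkpatrick and P. Hell. On the complexity of general graph factor problems. *SIAM Journal on Computing* 12, 1983.
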